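# A SHORT PROOF OF THE LE–SCHMITT MINIMIZATION THEOREM FOR NONCOERCIVE FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le and Schmitt proved that a weakly lower semicontinuous functional on a Hilbert space attains its infimum on a nonempty level set of a completely continuous mapping, provided that a growth bound, their property (P), and a compatibility condition hold. We give a short proof which uses no regularization, no auxiliary variational problem, and no inner product. It shows that the growth bound may be dropped and that the theorem holds in every reflexive Banach space, with property (P) and the compatibility condition unchanged.

AMS Subject Classifications: 49J27, 49J40.

## 1. Introduction—The abstract result.

This note concerns the main theorem of Le and Schmitt's paper [7] (Theorem 1.1 there), which extends their work in [6] and underlies their results on Landesman-Lazer problems and variational inequalities. In that theorem, coercivity is replaced by two hypotheses on the weak limits $w$ of $u_n/\|u_n\|$, where $\|u_n\|\to\infty$. A compatibility condition allows one to translate by $-w$ without leaving the constraint set or increasing the functional. Property (P) excludes $w=0$ along minimizing sequences.

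Compatibility conditions of this type were used by Baiocchi, Buttazzo, Gastaldi and Tomarelli ([3]) and developed further by Auslender ([1]) and Penot ([9]). The proof in [7] minimizes a family of regularized functionals and then uses the inner product to show that $w=0$ along any unbounded sequence of these minimizers. The shortest earlier method known to us takes points of least norm in a nested sequence of sublevel sets; see Bertsekas and Tseng ([4]) and also [2], Chapter 3, both in finite dimensions. Applied to the present theorem, that method still needs a sequence of auxiliary variational problems and the same inner product computation.

The proof below needs neither. We do not show that $w$ vanishes. Instead we subtract a multiple of $w$ from $u_n$ and apply property (P) to the remainder.

Several ingredients are borrowed. The nested sublevel sets, and the idea of choosing points close to the origin in them, come from [2] and [4]. Translation by $-w$ comes from [3], [6] and [7], and steps of size comparable to $\|u_n\|$ occur in [1] and [2], where they serve to produce a point of smaller norm. What we have not found in earlier work is the use of such a step to produce a second minimizing sequence whose weak direction is zero.

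The rest of this section contains the hypotheses, the theorem, and its complete proof. Section 2 compares the proof with the earlier arguments, first in Hilbert spaces and then in Banach spaces.

### 1.1. Notation and assumptions—Property (P).

• Throughout, $V$ is a real reflexive Banach space with norm $\|\cdot\|$, and $\rightharpoonup$ denotes weak convergence. The only theorem quoted in the proof is that every bounded sequence in $V$ has a weakly convergent subsequence ([5], Chapter III). We write $\lfloor t\rfloor$ for the integer part of $t$.

• The functional $F:V\to\mathbb{R}\cup\{\infty\}$ is sequentially weakly lower semicontinuous. The mapping $\psi$, from $V$ into a Banach space $Y$, is completely continuous; i.e., $u_n\rightharpoonup u$ implies $\psi(u_n)\to\psi(u)$. We fix $\gamma\in Y$ such that
$$S=\{u\in V:\psi(u)=\gamma\}$$
is nonempty. Thus $S$ contains the weak limits of its sequences.

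• The problem to be solved is
$$u\in S:\quad F(u)=\min_{v\in S}F(v). \tag{1.1}$$

The next two definitions are the hypotheses of [7], Theorem 1.1.

**Definition 1.1.** The functional $F$ has *property (P)* on $S$ if, for every sequence $\{v_n\}\subset S$ with
$$\|v_n\|\to\infty,\qquad \frac{v_n}{\|v_n\|}\rightharpoonup 0,\qquad \limsup\frac{F(v_n)}{\|v_n\|^\lambda}\le 0\quad\forall\lambda>0, \tag{1.2}$$
some $v_0\in S$ satisfies $F(v_0)<\limsup F(v_n)$.

**Definition 1.2.** The *compatibility condition* holds if, whenever $w\in V$ and $\{u_n\}\subset V$ satisfy
$$\|u_n\|\to\infty,\qquad \frac{u_n}{\|u_n\|}\rightharpoonup w, \tag{1.3}$$
$$\limsup\frac{F(u_n)}{\|u_n\|^\lambda}\le 0,\qquad \lim\frac{\psi(u_n)}{\|u_n\|^\lambda}=0\qquad\forall\lambda>0, \tag{1.4}$$
one has
$$u-w\in S\quad\text{and}\quad F(u-w)\le F(u)\qquad\forall u\in S. \tag{1.5}$$

**Remark 1.1.** In [7], $V$ is a Hilbert space, $F$ is a sum $\varphi+j$ of two weakly lower semicontinuous functionals, and $F(u)\ge c\|u\|^\beta$ for large $\|u\|$, with some $c\in\mathbb{R}$, $\beta>0$. That setting is a special case of ours, so the following theorem contains Theorem 1.1 of [7] in full.

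### 1.2. The existence theorem.

**Theorem 1.1.** *Let $V$, $F$, $\psi$ and $S$ be as in Section 1.1. If $F$ has property (P) on $S$ and the compatibility condition holds, then* (1.1) *has a solution.*

**Proof.** Let $m=\inf_S F$. If $m=\infty$, every point of $S$ is a solution. Otherwise take real numbers $t_n>m$ decreasing to $m$ (we allow $m=-\infty$). In the nonempty set
$$S_n=\{u\in S:F(u)\le t_n\}$$
choose a point $u_n$ for which the nonnegative integer $k_n=\lfloor\|u_n\|\rfloor$ is least. Then
$$\|v\|\ge k_n\qquad\forall v\in S_n. \tag{1.6}$$

If $\{u_n\}$ is bounded, a subsequence converges weakly to some $u\in S$. Then $F(u)\le\lim t_n=m$, and $u$ solves (1.1).

Suppose that $\{u_n\}$ is unbounded. Passing to a subsequence, we have $1\le k_n\to\infty$ and $u_n/\|u_n\|\rightharpoonup w$ for some $w\in V$. Since $\|u_n\|/k_n\to1$, also $u_n/k_n\rightharpoonup w$. Conditions (1.4) hold because $F(u_n)\le t_1$ and $\psi(u_n)=\gamma$. Hence, by (1.5), the translation $u\mapsto u-w$ maps each $S_n$ into itself. Applying it $k_n$ times to $u_n$, we get
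$$v_n=u_n-k_nw\in S_n.$$
By (1.6), $\|v_n\|\ge k_n$. Therefore $\|v_n\|\to\infty$ and
$$\frac{v_n}{\|v_n\|}=\frac{k_n}{\|v_n\|}\Big(\frac{u_n}{k_n}-w\Big)\rightharpoonup0. \tag{1.7}$$
As $F(v_n)\le t_1$, the sequence $\{v_n\}$ satisfies (1.2). Property (P) now gives $v_0\in S$ with
$$F(v_0)<\limsup F(v_n)\le\lim t_n=m,$$
contrary to the definition of $m$. □

**Remark 1.2.** The points $u_n$ exist because a nonempty set of nonnegative integers has a least element; no compactness or closedness is involved. The semicontinuity of $F$ and the continuity of $\psi$ are used only once, to pass to the limit when $\{u_n\}$ is bounded. Thus, for arbitrary $F$ and $\psi$ on a reflexive space with $S\neq\emptyset$, property (P) and the compatibility condition already yield a bounded minimizing sequence.

## 2. Comparison with earlier arguments.

Nothing in this section is needed for the proof of Theorem 1.1.

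### 2.1. Hilbert spaces.

The proof in [7] introduces $F_\epsilon=F+\epsilon\|\cdot\|^\alpha$ with $\alpha>\beta$. It derives the coercivity of $F_\epsilon$ from the growth bound, minimizes each $F_\epsilon$ on $S$, proves that the minimizers are bounded, and then removes the regularization.

The least-norm method of [4] avoids $F_\epsilon$. Combined with the computation in [7], it gives the shortest proof that we can assemble from earlier work. That proof has the following steps.

(a) Apply the direct method on each $S_n$ to obtain a point $u_n$ of least norm. This uses weak compactness, the sequential weak closedness of $S_n$, and the weak lower semicontinuity of the norm.

(b) If $\{u_n\}$ is unbounded, extract a weak direction $w$ and deduce $\|u_n\|\le\|u_n-w\|$ from the compatibility condition.

(c) Square this inequality to get $2\langle u_n,w\rangle\le\|w\|^2$. Divide by $\|u_n\|$ and pass to the limit to conclude that $w=0$.

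(d) Contradict property (P), and take a weak limit of the bounded sequence $\{u_n\}$.

In Section 1.2, step (a) is reduced to choosing a least integer. The norm comparison in (b) and the computation (c) are replaced by the identity (1.7), whose first factor lies in $(0,1]$ and whose second factor tends weakly to zero. No geometric property of the norm is used.

### 2.2. Banach spaces.

Step (c) does depend on the geometry of the space. Its conclusion can fail in a uniformly convex space, even if the inequality in (b) holds for all multiples of $w$. The following example is of the kind used by Opial ([8]).

**Example 2.1.** Let $V=L^p(0,1)$, with $1<p<\infty$ and $p\ne2$. Let $f$ be the function of period 1 which equals $2^{1/(p-1)}$ on $(0,\frac13)$ and $-1$ on $(\frac13,1)$. Then
$$\int_0^1|f|^{p-2}f=0,\qquad \mu:=\int_0^1 f=\frac{2^{1/(p-1)}-2}{3}\neq0.$$
Put $u_n(x)=nf(nx)$, so that $\|u_n\|=n\|f\|\to\infty$. By periodicity, $u_n/\|u_n\|$ converges weakly to the nonzero constant $w=\mu/\|f\|$. The convex function $c\mapsto\int_0^1|u_n-c|^p$ has derivative
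$$-p\,n^{p-1}\int_0^1|f|^{p-2}f=0$$
at $c=0$. Consequently $\|u_n\|\le\|u_n-\lambda w\|$ for all $n$ and all $\lambda\in\mathbb{R}$, although $w\ne0$.

To treat Banach spaces, Le and Schmitt modify property (P) ([7], Section 2.4). They replace the condition $v_n/\|v_n\|\rightharpoonup0$ in (1.2) by the condition that, for some $w\in V$,
$$\frac{v_n}{\|v_n\|}\rightharpoonup w,\qquad \|v_n\|\le\|v_n-\lambda w\|\quad\forall n,\ \forall\lambda\ge1. \tag{2.1}$$
Every sequence satisfying (1.2) satisfies (2.1) with $w=0$, so the modified property implies property (P). Theorem 1.1 therefore also contains this Banach space version of their theorem, and shows that only the case $w=0$ of (2.1) has to be checked.
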